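# Bilinear Exponential Family of MDPs: The Threshold for Tractable Planning and Exploration

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when planning is tractable in episodic MDPs whose transitions form a bilinear exponential family (BEF), a model that includes nonlinear control with Gaussian noise. Two quantities decide the answer. One is the signal-to-noise ratio $R$ of a transition. The other is the control energy $\Lambda=H\rho^2$, where $H$ is the horizon and $\rho$ is the effect of one action in units of the noise. At fixed accuracy, the worst-case cost is polynomial in $H$ if and only if $R^2=O(\log H)$ or $\Lambda=O(1)$. For fixed $\Lambda$ and unrestricted $R$, accuracy $\varepsilon\ge 1/H$ costs $H^{\Theta(\log(1/\varepsilon)/\log\log(1/\varepsilon))}$ feature evaluations, and nested rollouts attain this bound. For each individual family, with unrestricted actions and long episodes, the cost is exponential in the Shannon capacity of the transition channel. These lower bounds are unconditional and apply to learning, so they rule out the polynomial-time planner previously claimed for the whole model. Either of our two planners yields regret $\tilde O(d\sqrt{H^3K})$ for $d$ parameters and $K$ episodes.

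## 1 Introduction

**Episodic RL.** An agent acts for $H$ steps and collects rewards with means in $[0,1]$. We write $V_h^\pi,Q_h^\pi$ for the values of a policy and $V_h^\star,Q_h^\star$ for the optimal values. The regret over $K$ episodes is $\sum_k(V_1^\star-V_1^{\pi_k})(s_1^k)$. In BEF MDPs, regret polynomial in the number of parameters is achievable even with continuous states, provided an oracle does the planning [2, 3, 4].

**Key challenges.** Ouhamma, Basu and Maillard [1] asked whether that oracle can be removed. Following [5], they proposed to exploit the noise in the transitions.

*The first challenge is to measure how much noise helps.* It limits what the state can remember, and it also limits what the actions can achieve. These two effects call for different algorithms.

*The second challenge is to prove limits when the model is known.* A planner may evaluate the features at any state it likes. A lower bound must therefore hide information from an algorithm that effectively chooses its own noise.

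This paper addresses the following question.

> For which bilinear exponential families of MDPs are **planning** and **low-regret learning** computationally tractable?

**Contributions.**

1. *Threshold.* We characterize the parameters $(R,\rho,H,\varepsilon)$ for which planning has polynomial cost (Theorem 1). We also characterize the cost for each individual family (Theorem 2).
2. *Algorithms.* We analyze two planners, neither of which needs the partition function or smooth features. Combined with a standard bonus, they remove the extra $\sqrt d$ in the regret bound of [1] (Theorem 4).
3. *Analysis.* The main new tool is a recursive lower-bound construction. It stores a hidden bit in the *controllability* of a random walk, in such a way that no small set of queries reveals anything about it.

| Method | Planning cost | Status |
|---|---|---|
| Exp-UCRL, SMRL [2, 3] | oracle | assumed |
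| BEF-RLSVI [1] | $\tilde O(pH^3K)$ | fails in general, by Theorem 1 |
| Sparse sampling [6] | $H^{O(H)}$ | any MDP |
| Algorithm 1 | $e^{O(R^2)}\mathrm{poly}(H)$ | exponent optimal if $R^2\le\Lambda$ |
| Algorithm 2 | $H^{O(1+\Lambda+D)}$ | exponent optimal if $\Lambda\le\log\frac1\varepsilon$ and $R$ is large |

*Table 1. Two actions and $\varepsilon\ge1/H$. The depth $D$ is defined in (1). Optimality is up to constant factors in the exponent.*

## 2 Bilinear exponential family of MDPs

**Model.** The action set $\mathcal A$ is finite. A base measure $\mu$ and a statistic $\psi:\mathcal S\to\mathbb R^p$ define the family
$$P_\eta(ds')=\exp\big(\langle\eta,\psi(s')\rangle-Z(\eta)\big)\,\mu(ds').$$
The next state has law $P_{\eta(s,a)}$, where
$$\eta(s,a)=M_\theta\varphi(s,a),\qquad M_\theta=\textstyle\sum_{i=1}^d\theta_iA_i,\qquad \varphi(s,a)\in\mathbb R^q.$$
The mean reward is $r(s,a)\in[0,1]$.

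**Assumption 1.** $\kappa^{-1}I\preceq\nabla^2Z(\eta)\preceq I$ for all $\eta\in\mathbb R^p$.

This is the covariance assumption of [1, 2], imposed at every $\eta$ and with $\psi$ rescaled. As in [2], we allow a base measure and signed features. The Gaussian model $s'=\eta(s,a)+\mathcal N(0,I)$ is then the case $\psi(s)=s$ with $\mu$ standard Gaussian, and it has $\kappa=1$.

An *instance* is a pair $(\varphi,r)$. It has *radius* $R$ and *authority* $\rho$ if, for all $s,a,a'$,
$$\|\eta(s,a)\|\le R,\qquad \|\eta(s,a)-\eta(s,a')\|\le\rho .$$
Its *control energy* is $\Lambda=H\rho^2$. The Euler scheme of a diffusion with bounded controlled drift has $\Lambda=O(1)$, however fine the time grid.

**Planners.** A planner knows $\mu,\psi,M_\theta$ and may evaluate $(\varphi,r)$ at any state-action pair. It controls one episode and observes the states as they arrive. It is an *$\varepsilon$-planner* for a class of instances if its expected return is at least $V_1^\star(s_1)-\varepsilon H$ for every instance in the class and every $s_1$.

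Its *cost* is the largest number of evaluations it makes. Lower bounds on cost allow unlimited other computation. Our running times also count arithmetic, draws from $P_\eta$ and evaluations of $\psi$.

## 3 Algorithm design and complexity bounds

### 3.1 Algorithm design

Call a set *$t$-separated* if its pairwise distances exceed $t$.

**Algorithm 1 (anchored mesh; parameters $t,m$).** At step $h$ in state $s$:

1. Set $S_h=\{s\}$. For $j=h,\dots,H-1$, choose a maximal $t$-separated subset of $\{\eta(x,a):x\in S_j,\,a\in\mathcal A\}$ and call its points *anchors*. Draw $m$ fresh states from $P_{\bar\eta}$ for each anchor $\bar\eta$. These states form $S_{j+1}$.
2. Set $\hat Q_H=r$ and proceed backwards. For $x\in S_j$ and $a\in\mathcal A$, let $y_1,\dots,y_m$ be the samples of the anchor $\bar\eta$ nearest to $\eta(x,a)$. Set
$$\hat Q_j(x,a)=r(x,a)+\frac{\sum_iw_i\max_{a'}\hat Q_{j+1}(y_i,a')}{\sum_iw_i},\qquad w_i=e^{\langle\eta(x,a)-\bar\eta,\psi(y_i)\rangle}.$$
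3. Play a maximizer of $\hat Q_h(s,\cdot)$.

**Algorithm 2 (nested rollouts; parameters $W,n,m$).** Cut the episode into windows of at most $W$ steps. Define the policy from the last window to the first. On the current window:

1. The policy $\pi_0$ plays a fixed action $a_0$.
2. When asked for an action, $\pi_{i+1}$ simulates $m$ fresh continuations for each first action. They follow $\pi_i$ until the window ends, and the policy already defined afterwards. It plays the action with the best average return.
3. The window keeps $\pi_n$.

These policies are recursive procedures and are never tabulated. Both algorithms define randomized Markov policies.

### 3.2 Complexity bounds

Let $\ell=\log(1/\varepsilon)$ and define the *depth*
$$D=\frac{\Lambda+\ell}{1+|\log(\Lambda/\ell)|}.\tag{1}$$

**Theorem 1 (Cost of planning).** *Let $|\mathcal A|=2$, $0<\rho\le1$ and $1/H\le\varepsilon\le1/25$. Let $T$ be the smallest cost at which every family satisfying Assumption 1 has an $\varepsilon$-planner for the instances of radius $R$ and authority $\rho$. For universal constants $c,c'>0$,*
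$$c\min\{R^2,\;D\log H\}\;\le\;\log(T+H)\;\le\;c'\min\{R^2,\;(D+\Lambda)\log H\}+c'\log H .$$
*The lower bound holds for the Gaussian family with $d=1$ and $p=q=O(R^2+1)$.*

*More generally, for any finite $\mathcal A$ and any $\varepsilon\le1/3$, Algorithms 1 and 2 are $\varepsilon$-planners with respective running times*
$$e^{O(R^2)}\,\mathrm{poly}(p,q,|\mathcal A|,H,1/\varepsilon)\qquad\text{and}\qquad(|\mathcal A|H/\varepsilon)^{O(1+\Lambda+D)}\,\mathrm{poly}(p,q).$$

Bounded $D$ implies bounded $\Lambda$. Hence **$T$ is polynomial in $H$ if and only if $\min\{R^2/\log H,\,D\}$ is bounded.**

For fixed $\Lambda$ and unrestricted $R$, the theorem gives $T+H=H^{\Theta(\ell/\log\ell)}$. Weakly controlled systems of any dimension thus have a polynomial-time approximation scheme, but no fully polynomial one.

The next result treats each family separately. For compact $\Theta\subset\mathbb R^p$, let $C$ be the capacity of the channel $\eta\mapsto P_\eta$. That is, $C$ is the supremum of the mutual information $I(\eta;s')$ over finitely supported priors on $\Theta$.

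**Theorem 2 (Every family).** *Fix a family satisfying Assumption 1 and $H\ge2$. Consider the instances with $\eta(s,a)\in\Theta$ for all $(s,a)$.*

1. *Algorithm 1 is an $\varepsilon$-planner with running time $e^{O(\kappa(C+1))}\,\mathrm{poly}(p,q,|\mathcal A|,H,1/\varepsilon)$.*
2. *With two actions and $M_\theta=I$, the cost $T$ of any $\frac14$-planner satisfies $\log(T+H)\ge\min\{C/(8\kappa),H/3\}-O(\log H)$.*

Hardness persists when the features are given explicitly.

**Proposition 3 (Explicit features).** *Consider Gaussian instances with two actions and $d=1$, where $(\varphi,r)$ is a given Boolean circuit applied to thresholded coordinates of $s$. A polynomial-time $\frac14$-planner would imply $\mathsf{NP}=\mathsf{RP}$. One running in time $e^{o(R^2)}$ times a polynomial would refute the randomized Exponential Time Hypothesis.*

**Theorem 4 (Regret).** *Suppose $\theta$ is unknown, in the setting of Section 4. The algorithm described there has expected regret $\tilde O(d\sqrt{\kappa H^3K})$. Each episode uses one penalized maximum likelihood estimate and one run of Algorithm 1 or 2 at accuracy $1/(3H\sqrt K)$.*

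Conversely, consider a learner with $T$ evaluations in total and expected regret at most $\varepsilon KH$. It gives an $\varepsilon$-planner of cost $T+KH$: simulate $k-1$ episodes, with $k$ uniform in $[K]$, and then play the real one. So the lower bounds apply to learners, even those that know $\theta$. To place the rewards inside the model, make $r$ a coordinate of $\varphi$ and add unit Gaussian noise.

*Comparison with [1].* Take $R^2=H$ and $\rho=1$. For $K=e^{o(H)}$, every learner making $e^{o(H)}$ evaluations has regret at least $KH/25$ on some Gaussian instance with $d=O(1)$ and $p=O(H)$. The planning and regret guarantees stated in [1], which treats Gaussian transitions as a special case, therefore cannot both hold for this class.

The difficulty lies in the random Fourier step of that paper. It controls the uniform error of a kernel. To bound the error of a Bellman backup, that error must still be multiplied by $\exp(\|\psi(s')\|^2/2+\|\eta\|^2/2-Z(\eta))$ and integrated over $s'$.

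*Tightness.* Up to the additive $O(\log H)$, the two sides of Theorem 1 agree within a constant factor when $\Lambda\le\ell$ or $R^2\le\Lambda$. Otherwise a factor of at most $O(1+\log(\Lambda/\ell))$ remains. We do not close this gap, and it does not affect the threshold for polynomial cost.

## 4 Building blocks of the learning algorithm

Let the observed reward be the first coordinate of $\psi(s')$, so that $r(s,a)=\partial_1Z(\eta(s,a))\in[0,1]$. Exponential family rewards as in [1] reduce to this case by appending the reward to the next state.

Reparametrize so that the $A_i$ are orthonormal, and rescale $\varphi$ so that $\|\theta\|\le1$. Let $G_{s,a}=(\varphi(s,a)^\top A_i^\top A_j\varphi(s,a))_{i,j}$ and assume $\|G_{s,a}\|\le B$.

**Estimation.** Before episode $k$, let $\hat\theta_k$ maximize the log-likelihood minus $\|\theta\|^2/2$. As in [1], we assume that this estimate and $\nabla Z$ can be computed. Let $\bar G_k$ be $I$ plus the sum of $G_{s,a}$ over all earlier steps. Set
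$$\Gamma=d\log(1+BHK),\qquad\omega=\kappa(1+2\Gamma+2\log K).$$

**Exploration.** Define
$$w_k(s,a)=\sqrt{\omega\operatorname{tr}(\bar G_k^{-1}G_{s,a})},\qquad b_k=\min\{1,3w_k\}.$$
The planning reward is $\hat r_k+Hb_k$, where $\hat r_k$ is the estimated mean reward clipped to $[0,1]$.

**Planning.** The estimate $\hat\eta=M_{\hat\theta_k}\varphi$ must satisfy the planner's constraint.

- For Algorithm 1, replace $\hat\eta(s,a)$ by a nearest point of $\Theta$, for example of the ball of radius $R$.
- For Algorithm 2, let $a_0(s)$ minimize $w_k(s,\cdot)$. Project $\hat\eta(s,a)$ onto the ball of radius $\rho$ around $\hat\eta(s,a_0(s))$, and use $a_0(s)$ as the default action.

Run the planner in this model, with rewards divided by $2H$, and follow its policy in the environment.

## 5 Theoretical analysis: proof outline

### 5.1 Upper bounds

Algorithm 1 reuses samples across nearby natural parameters. Its normalized weights form a probability vector, so errors only add across steps.

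For Algorithm 2, changing the action changes the mean of any function by $O(\rho)$ times its standard deviation. Conditional variances add along a trajectory. It follows that $n$ rounds of policy iteration leave a normalized error of $(O(\Lambda)/n)^{n/2}$ (Appendix B).

### 5.2 Lower bound

**One block.** A hidden position moves on a circle by steps $\pm\sigma$, and the agent slightly biases each sign. A hidden bit selects one of two laws for $\sigma$. The laws have the same Fourier coefficients up to order $k$, but different values of $\mathbb E|\sigma|$. One walk is therefore easier to steer than the other, although low-order statistics cannot tell them apart.

**Composition.** The final position determines the law of the next block's hidden bit. Across blocks, the value gaps multiply, and so do the numbers of queries needed to learn anything. With $n=\Theta(D)$ blocks, the gap exceeds $\varepsilon$ while $H^{\Omega(n)}$ queries are needed.

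**Embedding.** Random names compress the resulting tree into few labels. An error-correcting code carries those labels through the Gaussian noise (Appendix C).

## 6 Related work: planning in continuous MDPs

*Exponential families.* The model is due to [2], and its Gaussian case is studied in [4, 5]. The authors of [3] assume an optimistic planning oracle and leave efficient approximations open. The proof of Theorem 4 is standard: it uses the confidence set of [2] and a stopping argument in the spirit of [4].

*Sampling-based planning.* Sparse sampling is independent of the state space but exponential in the horizon [6]. Algorithm 1 adapts the random grids of Rust [7] and the stochastic mesh of Broadie and Glasserman [8]. Bray [9] showed that Rust's assumptions are very restrictive in high dimension. Theorem 2 gives a necessary and sufficient condition for BEF models, using the covering bound on mutual information from [10]. Proposition 3 is a noisy version of the familiar hardness of succinctly described MDPs [11].

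*Weak control.* Iterated rollouts appear in [12]. Our analysis of them is a discrete-time version of the weighted $L^2$ estimates used for policy iteration in controlled diffusions [13]. Multilevel Picard methods give fully polynomial schemes for certain smooth diffusion problems [14]. Theorem 1 shows that bounded control energy alone does not allow such schemes.

*Lower-bound tools.* Matching moments while separating $\mathbb E|\sigma|$ goes back to [15]. Bounded indistinguishability is studied in [16], and adversarially biased coins are the sources of [17]. To our knowledge, their recursive use for planning is new.

## 7 Conclusion and future work

At fixed accuracy, planning in BEF MDPs has polynomial worst-case cost exactly when the state carries logarithmically many bits or the actions have bounded total energy. It remains open whether $D+\Lambda$ can be replaced by $D$ in Theorem 1. Continuous action sets, accessed through an optimization oracle, are a natural next case.

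# Appendix

## A Notation and basic facts

In Appendices B and C, returns are divided by $H$, so all values lie in $[0,1]$.

Let $\Delta=\|\eta-\eta'\|$ and $w=dP_\eta/dP_{\eta'}$. Then
$$\log\mathbb E_{\eta'}w^j=Z(\eta'+j(\eta-\eta'))-jZ(\eta)+(j-1)Z(\eta').$$
Taylor's formula and Assumption 1 give
$$\mathrm{KL}(P_\eta\|P_{\eta'})\le\tfrac{\Delta^2}2,\quad\mathbb E_{\eta'}w^2\le e^{\Delta^2},\quad\mathbb E_{\eta'}w^4\le e^{6\Delta^2},\quad\mathbb E_{\eta'}\sqrt w\le e^{-\Delta^2/(8\kappa)}.\tag{2}$$

Consider $N$ parameters at pairwise distance at least $t$. By the last bound, Markov's inequality and a union bound, maximum likelihood decoding from one sample errs with probability at most
$$Ne^{-t^2/(8\kappa)},\tag{3}$$
whichever parameter is used.

## B Upper bounds

### B.1 Anchored mesh

**Lemma 5.** *Suppose every $t$-separated subset of the range of $\eta$ has at most $N$ points. Then Algorithm 1 is an $\varepsilon$-planner for some $m=Ne^{6t^2}\mathrm{poly}(|\mathcal A|,H,1/\varepsilon)$.*

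*Proof.* Let $\zeta=\varepsilon/(4H^2)$. Condition on $S_j$, and fix $x\in S_j$ and $a$. Normalizing constants cancel in the estimator, so we may take the $w_i$ to be likelihood ratios.

An average of $m$ independent copies of a centered variable $X$ has fourth moment at most $3\mathbb EX^4/m^2$. Apply this to $w\,(V^\star_{j+1}-P_{\eta(x,a)}V^\star_{j+1})$ and to $w-1$. By (2), their fourth moments are at most $e^{6t^2}$ and $2e^{6t^2}$.

Hence, except with probability $144e^{6t^2}/(m^2\zeta^4)$, the first average is at most $\zeta/2$ in absolute value and the average weight is at least $1/2$. The weighted mean of $V^\star_{j+1}$ is then within $\zeta$ of its target.

There are at most $HNm|\mathcal A|$ triples $(j,x,a)$. Take
$$m=\big\lceil288H^2N|\mathcal A|e^{6t^2}/(\varepsilon\zeta^4)\big\rceil .$$
Then all the estimates succeed with probability at least $1-\varepsilon/(2H)$. On this event, backward induction gives $|\hat Q_h-Q_h^\star|\le H\zeta$ at $s$.

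The chosen action therefore has expected gap $V_h^\star-Q_h^\star$ at most $2H\zeta+\varepsilon/(2H)=\varepsilon/H$. The total loss is the expected sum of the $H$ gaps. ∎

Taking $t=2R$ and $N=1$ gives the first running time in Theorem 1.

### B.2 Nested rollouts

**Lemma 6.** *Let $\rho\le1$. Consider a window of $W$ steps with a terminal payoff, with all values in $[0,1]$. Let $\pi_0$ play $a_0$, and suppose that everywhere*
$$\mathbb E_{a\sim\pi_{i+1}}Q_h^{\pi_i}(s,a)\ge\max_aQ_h^{\pi_i}(s,a)-\zeta .$$
*Then, for every $n\ge1$ and every initial state,*
$$V_1^\star-V_1^{\pi_n}\le(131\,W\rho^2/n)^{n/2}+3e^{n/2}W\zeta .$$

*Proof.* We may assume $n\ge131W\rho^2$, since otherwise the bound exceeds one. Write $P_a$ for the transition under $a$, and $P_0$ for the transition under $a_0$.

Let $u_h^i=V_h^\star-V_h^{\pi_i}\in[0,1]$, so that $u^i_{W+1}=0$. Let $\sigma_h^i(s)$ be the standard deviation of $u_{h+1}^i$ under $P_0(\cdot\mid s)$.

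By (2), the chi-square divergence of $P_a$ from $P_0$ is at most $e^{\rho^2}-1\le\chi^2$, where $\chi=\sqrt2\rho$. Cauchy–Schwarz gives
$$|(P_a-P_0)u_{h+1}^i|\le\chi\sigma_h^i .$$
This is the only property of the dynamics that we use, and $a_0$ may depend on the state.

Since $Q_h^\star=Q_h^{\pi_i}+P_au^i_{h+1}$, the action of $\pi_{i+1}$ has expected gap at most $\zeta+2\chi\sigma_h^i$. Consequently,
$$0\le u_h^{i+1}\le P_0u_{h+1}^{i+1}+\big(\chi\sigma_h^{i+1}+2\chi\sigma_h^i+\zeta\big).$$

Set $t=n/W$ and $\beta=24\chi^2/t\le1/2$. Square the last display, using
$$(x+y)^2\le(1+t)(x^2+y^2/t),\quad (x+y+z)^2\le3(x^2+y^2+z^2),\quad (P_0u)^2=P_0(u^2)-\sigma^2 .$$
This yields
$$\frac{(u_h^{i+1})^2}{1+t}\le P_0\big[(u_{h+1}^{i+1})^2\big]-\frac12(\sigma_h^{i+1})^2+\frac\beta2(\sigma_h^i)^2+\frac{3\zeta^2}t .$$

Multiply by $(1+t)^h$, which is at most $e^n$. Take expectations along the trajectory of $\pi_0$ and sum over $h$. With $\Sigma_i=\sum_h(1+t)^h\,\mathbb E(\sigma_h^i)^2$ and $\delta=3W^2\zeta^2e^n$, the sum telescopes to
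$$(u_1^{i+1})^2+\tfrac12\Sigma_{i+1}\le\tfrac\beta2\Sigma_i+\delta .$$
Iterating gives $(u_1^n)^2\le\frac12\beta^n\Sigma_0+2\delta$.

It remains to bound $\Sigma_0$. Bellman's equation gives $u_h^0\ge P_0u_{h+1}^0$. Shifting the index of summation,
$$\sum_h\mathbb E(\sigma_h^0)^2\le\sum_h\mathbb E\big[(u_h^0)^2-(P_0u_{h+1}^0)^2\big]\le2\sum_h\mathbb E\big[u_h^0-P_0u_{h+1}^0\big]\le2 .$$
Thus $\Sigma_0\le2e^n$. Finally, $e\beta=48eW\rho^2/n\le131W\rho^2/n$. ∎

**Choice of parameters.** In Algorithm 2, the terminal payoff of a window is the value of the policy on the later windows. Lemma 6 is uniform in the initial state, so the errors of the windows add.

Take $\zeta=\varepsilon e^{-n/2}/(6H)$. The second terms in Lemma 6 then sum to $\varepsilon/2$. With $m$ rollouts per action, the expected greedy loss is at most
$$2\,\mathbb E\max_a|\hat Q-Q|\le\sqrt{|\mathcal A|/m},$$
so $m=\lceil|\mathcal A|/\zeta^2\rceil$ suffices.

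Let $\ell'=\log(H/\varepsilon)$ and let $c_1$ be a large constant.

*If $\Lambda\le\ell'$,* use one window and $n=\lceil c_1(\Lambda+D)\rceil$. When $\Lambda\ge\ell$, the first term in Lemma 6 is at most $e^{-n}\le\varepsilon/2$. When $x=\ell/\Lambda>1$, we have $n\ge c_1\ell/(1+\log x)$. Since $1+\log x\le2\sqrt x$, this gives $n/(131\Lambda)\ge e\sqrt x$. The first term is then at most $e^{-c_1\ell/4}\le\varepsilon/2$.

*If $\Lambda>\ell'$,* use $W=\lceil\ell'/\rho^2\rceil$ and $n=\lceil c_1\ell'\rceil$. There are at most $2\Lambda/\ell'$ windows, and each first term is at most $\varepsilon/(2H)$.

In both cases $n=O(\ell')$, so $m=\mathrm{poly}(|\mathcal A|,H,1/\varepsilon)$. The total recursion depth is $O(1+\Lambda+D)$, and each level multiplies the work by $O(|\mathcal A|mH)$. This proves the second running time, and with it the upper bound in Theorem 1.

## C Lower bound in Theorem 1

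Write $T'=T+H$. Since $\log T'\ge\log H$, we may assume that $R^2/\log H$ and $D$ both exceed a sufficiently large constant. Since $D\le2H$, the horizon is then large too. Fix a set $\mathcal L$ of $\lfloor e^{R^2/128}\rfloor$ *labels*.

### C.1 Reduction to coin MDPs

A *coin MDP* with bias $\tau$ has states $(v,u)\in\mathcal L\times[M]$, where $M$ is any positive integer. A table gives a reward in $\{0,1\}$ for each $v$, and two successors $(v_+,v_-)$ for each $(v,u)$.

In state $(v,u)$ the agent chooses $a=\pm1$, and a coin $w=\pm1$ with mean $\tau a$ is tossed. The next state is $(v_w,u')$ with $u'$ uniform. The initial label is given and the initial $u$ is uniform. A *lookup* at $(v,u)$ returns the reward and both successors.

**Lemma 7.** *If $\tau\le\rho/3$, there is a randomized procedure with at most $T'$ lookups and output in $[0,1]$ whose expected output, for every table, is within $2\varepsilon$ of the optimal value.*

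*Proof.* Let $p'=\lceil16\log|\mathcal L|\rceil$. A Hamming ball of radius $p'/4$ has measure at most $e^{-p'/8}$. Greedy selection therefore gives $|\mathcal L|^2$ sign vectors at pairwise Hamming distance at least $p'/4$.

Scale them to norm $R/2$ and use them as codewords for pairs of labels. Their distances are at least $R/2$. By (3), the decoding error under unit Gaussian noise is at most $e^{-R^2/64}\le H^{-3}$.

Let $\Phi$ be the Gaussian distribution function, and define $z$ by $2\Phi(z)-1=\tau$. Then $z\le\rho/2$. Given $s=(y,y',y'')\in\mathbb R^{p'+2}$, decode $y$ into a pair of labels. Let $v$ be the member selected by the sign of $y'$, and let $u=\lceil M\Phi(y'')\rceil$.

Set $M_\theta=I$, let $r(s,a)$ be the reward of $v$, and let
$$\varphi(s,a)=\big(\text{codeword of the successors of }(v,u),\;za,\;0\big).$$
This instance has radius $R$ and authority $\rho$, and one evaluation takes one lookup.

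The decoded next state follows the coin MDP up to total variation $H^{-3}$. By backward induction, the optimal values differ by at most $H^{-2}\le\varepsilon$.

Now start from a state encoding the initial label, with $y''$ standard Gaussian. Simulate the planner for one episode and output its return. ∎

### C.2 Two step distributions

**Lemma 8.** *Let $k\ge2$, $y=\pi/(8k)$ and $\gamma=\cos(\pi/(7k))$. There are laws $\nu_0,\nu_1$ on $y\mathbb Z\cap(-\pi,\pi]$ with the following properties.*

*(a) They agree on trigonometric polynomials of degree at most $k$, and $\mathbb E\cos\sigma=\gamma$.*

*(b) The numbers $m_b=\mathbb E_{\nu_b}|\sin\sigma|$ satisfy $m_0\le0.68y$ and $0.99y\le m_1\le8y/7$.*

*(c) Under both laws, $\mathbb E\sigma^2=O(k^{-2})$ and $\mathbb E\sigma^4=O(k^{-3})$.*

*Proof.* We sample the Fejér–Korovkin kernel on two interlaced grids. Let
$$\alpha_j=\sin\frac{\pi j}{7k},\qquad U(\sigma)=\sum_{j=1}^{7k-1}\alpha_je^{ij\sigma},\qquad J=\frac{2|U|^2}{7k}.$$
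Since $\sum_j\alpha_j^2=7k/2$, the function $J$ is a nonnegative trigonometric polynomial of degree $7k-2$ with mean one.

Let $\nu_b$ give mass $J(\sigma)/(8k)$ to each of the $8k$ points $\sigma\equiv by\pmod{2y}$. Averaging over $8k$ equally spaced points integrates every trigonometric polynomial of degree below $8k$ exactly. So both are probability laws, and they agree up to degree $k$.

The recurrence $\alpha_{j-1}+\alpha_{j+1}=2\gamma\alpha_j$ gives
$$\mathbb E\cos\sigma=\frac{\sum_j\alpha_j\alpha_{j+1}}{\sum_j\alpha_j^2}=\gamma,$$
which completes (a).

Next, $\mathbb E\sin^2\sigma\le2(1-\gamma)\le(8y/7)^2$, so $m_1\le8y/7$. Under $\nu_1$ we always have $|\sin\sigma|\ge\sin y\ge0.99y$. Under $\nu_0$, the value $|\sin\sigma|$ is either zero or at least $\sin2y\ge1.94y$. Hence $m_0\le(8y/7)^2/(1.94y)\le0.68y$, proving (b).

The recurrence also gives $2(\cos\sigma-\gamma)U(\sigma)=\alpha_1(1+e^{7ki\sigma})$. Therefore
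$$\mathbb E(\cos\sigma-\gamma)^2\le2\alpha_1^2/(7k)=O(k^{-3}).$$
Now (c) follows from $\sigma^2\le\frac{\pi^2}2(1-\cos\sigma)$ and $1-\gamma=O(k^{-2})$. ∎

### C.3 Composing blocks

Let $F$ be a trigonometric polynomial of degree at most $f$ with values in $[0,1]$. A *block* with bit $b$ starts at $x_0=0$ and makes $L$ steps of the following kind:

1. Draw $\sigma\sim\nu_b$.
2. The controller sees $\sigma$ and chooses $a=\pm1$.
3. The position moves by $w\sigma$, where the coin $w$ has mean $\tau a$.

One further step draws the next block's bit from $\mathrm{Bernoulli}(F(x_L))$. Let $v_b$ be the maximum of $\mathbb EF(x_L)$ over controllers.

**Lemma 9.** *Suppose $\tau\le\rho/3$, $2\le k\le H$, $n(L+1)\le H/2$, $v_1\ge v_0$ and $(v_1-v_0)^n\ge\varepsilon^{1/4}$. Then*
$$\log T'\ge\min\{n\log(k/f),\,R^2/1152\}.$$

*Proof.* Suppose not. Then $T'<(k/f)^n$ and $T'^9\le|\mathcal L|$.

*1) A random table.* Chain $n$ blocks. A *type* consists of the step number, the current bit and the position modulo $2\pi$. There are at most $32H^2$ types. Make $T'^4$ copies of each type, and name all the copies by a uniformly random injection into $\mathcal L$.

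For each nonterminal copy and each $u\in[M]$, independently draw the types of the two successors:

- Within a block, draw one $\sigma\sim\nu_b$ and use the positions $x\pm\sigma$.
- At the last step of a block, draw one bit from $\mathrm{Bernoulli}(F(x))$. Give it to both successors, with position $0$.

Each successor is an independent uniform copy of its type. Terminal copies loop to themselves and have reward equal to their bit. Unused labels also loop to themselves, and all nonterminal or unused labels have reward zero.

Let $\mathcal D_b$ be the law of this table together with an initial label, which names a copy of the starting type with bit $b$.

*2) The values differ.* In the chain of blocks, let $g_i(b)$ be the optimal probability of a final bit $1$ when $i$ blocks remain. Then $g_0(b)=b$ and, inductively,
$$g_i(b)=g_{i-1}(0)+v_b\,\big(g_{i-1}(1)-g_{i-1}(0)\big).$$
So $g_n(1)-g_n(0)=(v_1-v_0)^n\ge\varepsilon^{1/4}\ge11\varepsilon$.

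There are finitely many copies, and the value of each is an average over $u$. As $M\to\infty$, backward induction and the law of large numbers show that each copy's value converges in probability to that of its type. The final bit is collected for at least $H/2$ steps. Thus, for large $M$, the expected optimal values under $\mathcal D_1$ and $\mathcal D_0$ differ by more than $5\varepsilon$.

*3) The table looks like a tree.* Reveal the table lazily to the procedure of Lemma 7. Call a new lookup *bad* if either of the following occurs:

- It is made at a label never seen before, and that label turns out to be in use.
- It draws as a successor a copy that has already appeared.

At most $3T'+1$ labels are ever seen. Each lookup is therefore bad with conditional probability at most $64T'^6/T'^9+6T'/T'^4$. Some lookup is bad with probability at most $70/T'^2\le\varepsilon/2$.

Until a bad lookup, the experiment can be coupled exactly with an ideal one. In the ideal experiment the table is a tree, every new successor receives a uniformly random unseen label, and guessed labels are unused. The labels are then independent of the types. So the procedure is a randomized decision tree that reads at most $T'$ leaf bits.

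*4) Few leaves reveal nothing.* Let $k_0=\lfloor k/f\rfloor$. We claim that, below a node with $i$ blocks remaining, any set of fewer than $(k_0+1)^i$ leaves has a joint law that does not depend on the node's bit. This is vacuous for $i=0$.

For the inductive step, call a node at the start of the next block *heavy* if at least $(k_0+1)^{i-1}$ of the chosen leaves lie below it. At most $k_0$ nodes are heavy. Given the bits at that level, the subtrees are independent. By induction, the chosen leaves below the other nodes have laws that do not depend on those nodes' bits. It therefore suffices to consider the joint law of the heavy bits.

Condition on all the steps $\sigma$ in the block. The probability of any feasible pattern of heavy bits is a product of at most $k_0$ factors $F(x)$ or $1-F(x)$. Each $x$ is a signed sum of distinct steps. The product is thus a trigonometric polynomial of degree at most $fk_0\le k$ in each step.

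The steps are independent, so Lemma 8(a) shows that the expectation of this product is the same under $\nu_0$ and $\nu_1$. This proves the claim.

*5) Conclusion.* Each path of the decision tree is an event concerning at most $T'<(k_0+1)^n$ specified leaves. So the ideal output has the same law for $b=0$ and $b=1$. By step 3, the real expected outputs differ by at most $\varepsilon$. By Lemma 7, the expected optimal values differ by at most $5\varepsilon$, contradicting step 2. ∎

### C.4 Choosing the blocks

**Case 1: $\Lambda\le12\ell$.** Lowering $\rho$ only shrinks the class of instances. At the price of a constant factor in $D$, we may therefore assume $\Lambda\le\ell$. Take $F=(1+\sin)/2$, $f=1$ and
$$n=\Big\lfloor\frac{\ell}{24(1+\log(\ell/\Lambda))}\Big\rfloor,\quad k=\Big\lfloor\sqrt{\tfrac H{4n}}\Big\rfloor,\quad L=k^2,\quad\tau=\min\Big\{\frac\rho3,\frac1k\Big\}.$$
Then $n=\Theta(D)$, $n\le\ell\le\log H$, $n(L+1)\le H/2$ and $k\ge H^{1/3}$.

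For $b=0$ and any controller,
$$\mathbb E\sin x_{h+1}=\gamma\,\mathbb E\sin x_h+\tau\,\mathbb E[a\cos x_h\sin\sigma]\le\gamma\,\mathbb E\sin x_h+\tau m_0 .$$
Hence $\mathbb E\sin x_L\le0.68L\tau y$.

For $b=1$, play $a=\operatorname{sign}(\sin\sigma)$. The increments are independent, and $\mathbb Ee^{ix_L}=(\gamma+i\tau m_1)^L$. The number $\gamma+i\tau m_1$ has modulus in $[\gamma,1]$ and argument $\vartheta\in[\tau m_1,\tau m_1/\gamma]$.

Since $\tau k\le1$, we have $L\vartheta\le\pi/(7\gamma)<0.47$. Also $\gamma^L\ge1-\pi^2/98>0.89$. Therefore
$$\mathbb E\sin x_L\ge0.89\cdot0.96\,L\vartheta\ge0.84L\tau y .$$

Combining the two bounds,
$$v_1-v_0\ge0.08L\tau y\ge\frac{\tau k}{32}\ge\frac{\sqrt{\Lambda/\ell}}{384}.$$
The last step uses $k\ge\frac14\sqrt{H/n}$ and $n,\Lambda\le\ell$. Since $\log384<6$, our choice of $n$ gives $(v_1-v_0)^n\ge e^{-\ell/4}$. Lemma 9 finishes this case.

**Case 2: $12\ell<\Lambda\le H^{1/8}$.** Let $\delta=\ell/\Lambda$ and $\lambda=c_2\log(1/\delta)$, where $c_2$ is a large constant. Take
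$$\tau=\frac\rho3,\quad k=\Big\lceil\frac\lambda\tau\Big\rceil,\quad L=\Big\lceil\frac1{\tau y}\Big\rceil,\quad n=\Big\lfloor\frac\Lambda{54\lambda}\Big\rfloor .$$
Then $H^{7/16}\le k\le H$ and $L+1\le3\lambda/\tau^2\le3k^2/\lambda$. In particular, $n(L+1)\le H/2$ and $n=\Theta(D)$.

View the walk on the real line, and let $\bar\sigma=\sigma\mathbf 1\{|\sigma|\le1/\lambda\}$. By Lemma 8(c), some step of the block differs from its truncation with probability
$$O(L\lambda^4/k^3)=O(\lambda^3/k)\le\delta .$$
Moreover, $\big|\mathbb E|\bar\sigma|-m_b\big|\le(1+\lambda)\mathbb E\sigma^2=o(y)$ as $H\to\infty$.

Split $\sum w\bar\sigma$ into its predictable drift and a martingale. Since $L\tau y=1+o(1)$, Lemma 8(b) controls the drift:

- For $b=0$, it is at most $0.69$ in absolute value, under any controller.
- For $b=1$ and $a=\operatorname{sign}\sigma$, it lies in $[0.98,1.15]$.

The martingale has increments at most $B=2/\lambda$ and total conditional variance at most $v=O(1/\lambda)$. Freedman's inequality [18] bounds the probability of a deviation of size $t$ by $2\exp(-t^2/(2v+2Bt/3))$. For $t=0.05$ and large $c_2$, this is at most $\delta$.

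So, with probability at least $1-2\delta$, we have $|x_L|\le0.75$ when $b=0$, and $x_L\in[0.9,1.2]$ when $b=1$ under the stated controller. Let
$$F(x)=\mathbb P\big(\mathrm{Binomial}(f,\tfrac{1-\cos x}2)\ge0.16f\big).$$
This is a trigonometric polynomial of degree at most $f$. The success parameter is below $0.14$ on the first range and above $0.18$ on the second. By Hoeffding's inequality, some $f=O(\log(1/\delta))$ makes $F\le\delta$ on the first range and $F\ge1-\delta$ on the second.

Thus $v_1-v_0\ge1-6\delta\ge e^{-12\delta}$, and $(v_1-v_0)^n\ge e^{-\ell/4}$. Since $k/f\ge H^{1/3}$, Lemma 9 finishes this case.

**Case 3: $\Lambda>H^{1/8}$.** Here $D\log H=O(\Lambda)$, and a direct search argument suffices. Take $\tau=\rho/3$, an odd $L\in[8/\tau^2,10/\tau^2]$, and $m=\lfloor\min\{\Lambda,R^2\}/256\rfloor$. Then $mL\le H/2$.

Toss $m$ groups of $L$ coins. The label records the step, the running sum in the current group and the majorities of the completed groups. This takes $O(H^22^m)\le|\mathcal L|$ labels. The final label loops to itself. It has reward one if its word of majorities is within Hamming distance $m/4$ of a hidden, uniformly random word.

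A controller that knows the hidden word gets each majority wrong with probability at most $e^{-4}$. By Markov's inequality it succeeds with probability at least $0.92$, so the optimal value is at least $0.46$.

Any fixed word is rewarded with probability at most $e^{-m/8}$. The procedure of Lemma 7 therefore behaves as it does on the table with zero rewards, except with probability $T'e^{-m/8}$. Hence $T'e^{-m/8}\ge0.46-4\varepsilon\ge0.3$.

This completes the proof of Theorem 1. ∎

## D Capacity and explicit features

**Proof of Theorem 2, part 1.** Let $N=\lfloor4e^{2C}\rfloor+1$ and $t^2=8\kappa\log(2N)$. Suppose $\Theta$ contained $N$ points that are $t$-separated. By (3), they could be decoded with error at most $1/2$. Fano's inequality would give $C\ge\frac12\log N-\log2>C$, a contradiction. Lemma 5 therefore applies with these $N$ and $t$. ∎

**Proof of Theorem 2, part 2.** Assume $C>0$. Take a maximal $\sqrt C$-separated subset of $\Theta$, of size $N$, and let $\bar P$ be the uniform mixture of its laws. By maximality and (2),
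$$C\le\sup_{\eta\in\Theta}\mathrm{KL}(P_\eta\|\bar P)\le\log N+C/2 .$$
So $N\ge e^{C/2}$.

Let $m$ be the largest integer with $m\le H/2$ and $2^{m+1}\le e^{C/(8\kappa)}/(16H)$. If $m<1$, there is nothing to prove. Otherwise, assign distinct points of the separated set to the nodes of a binary tree of depth $m$.

Decode each state into a node by maximum likelihood. Let $\varphi(s,a)$ be the point assigned to that node's $a$-th child, with leaves looping to themselves. The reward is one exactly when the decoded node is a hidden, uniformly random leaf. Start at a state that decodes to the root.

By (3), an episode contains a decoding error with probability at most $1/16$. Hence $V_1^\star\ge15H/32$.

With zero rewards, the planner evaluates or visits at most $T+H$ leaves. Unless the hidden leaf is among them, its run is unchanged and earns nothing. A $\frac14$-planner therefore satisfies $(T+H)2^{-m}\ge7/32$, which gives the claim. ∎

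**Proof of Proposition 3.** Given a 3-CNF formula on $m$ variables, use the same tree with $H=2m$, and reward the satisfying leaves.

Write each node as a word of $m+1$ bits, and cut it into chunks of $\lceil\log_2m\rceil$ bits. Encode each chunk as $t$ times a standard basis vector, in its own group of coordinates. Then $p=O(m^2)$. Decode by comparing each coordinate with $t/2$, and send invalid patterns to the root. The resulting features form a circuit of polynomial size.

With $t^2=8\log(16pH)$, an episode contains a decoding error with probability at most $1/16$. There are $O(m/\log m)$ chunks, so $R^2=O(m)$.

Simulate one episode, generating the states to whatever precision the planner reads. If the formula is satisfiable, a $\frac14$-planner reaches a satisfying assignment with probability at least $7/32$. Both claims follow. ∎

## E Regret analysis

We use Theorem 1 of [2]. In our normalization, it states that with probability at least $1-\delta$, for all $k$,
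$$\sum\mathrm{KL}_{s,a}(\hat\theta_k,\theta)+\tfrac12\|\hat\theta_k-\theta\|^2\le\tfrac12\|\theta\|^2+\log\frac{\det\bar G_k}{\delta},$$
where the sum runs over the earlier steps.

Take $\delta=1/K$, so that failure contributes at most $H$ to the expected regret. Each divergence is at least $\|\hat\theta_k-\theta\|^2_{G_{s,a}}/(2\kappa)$, and $\log\det\bar G_k\le\Gamma$. Hence $\|\hat\theta_k-\theta\|_{\bar G_k}^2\le\omega$, which gives $\|\hat\eta(s,a)-\eta(s,a)\|\le w_k(s,a)$.

Either projection in Section 4 moves $\hat\eta(s,a)$ by at most $2w_k(s,a)$. By (2) and Pinsker's inequality, the total variation error of a transition is at most $b_k$. The reward error is also at most $b_k$, because $\nabla Z$ is 1-Lipschitz.

**Optimism.** Condition on the start of episode $k$, and let $\hat{\mathbb E}$ denote expectation in the estimated model. For any Markov policy, the estimated and true values differ by at most $H\,\hat{\mathbb E}\sum_hb_k(s_h,a_h)$. The bonus therefore makes every policy's value optimistic. The regret of the episode is at most
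$$2H\,\hat{\mathbb E}^{\pi_k}\sum_hb_k(s_h,a_h)+2H^2\varepsilon .\tag{4}$$

**Change of measure.** Let $Y_k=\min\{1,\sum_hb_k(s_h,a_h)^2\}$. Then $\sum_hb_k\le\sqrt{HY_k}+HY_k$.

Stop the trajectory at the first state-action pair where the running sum of $b_k^2$ reaches one. The variable $Y_k$ depends only on the stopped trajectory. By the chain rule and (2), the divergence of the true stopped law from the estimated one is at most $\mathbb EY_k/2$.

The squared $L^2$ distance between the square roots of two densities is at most their divergence. Since $Y_k\in[0,1]$, the triangle inequality gives
$$\sqrt{\hat{\mathbb E}Y_k}\le\sqrt{\mathbb EY_k}+\sqrt{\mathbb EY_k/2},\qquad\text{so}\qquad\hat{\mathbb E}Y_k\le3\,\mathbb EY_k .$$

**Summation.** Use $\min\{1,x\}\le2\log(1+x)$, and $1+\operatorname{tr}X\le\det(I+X)$ for $X\succeq0$. These give
$$\sum_kY_k\le18\,\omega\sum_k\log\frac{\det\bar G_{k+1}}{\det\bar G_k}\le18\,\omega\Gamma .$$
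Sum (4) with $\varepsilon=1/(3H\sqrt K)$ and apply Cauchy–Schwarz. The expected regret is
$$O\big(\sqrt{H^3K\omega\Gamma}+H^2\omega\Gamma\big).$$
It is also at most $KH$, and $\min\{KH,H^2\omega\Gamma\}\le\sqrt{H^3K\omega\Gamma}$. Since $\omega\Gamma=\tilde O(\kappa d^2)$, Theorem 4 follows. ∎
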